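# A fourth-root regret bound for efficient online multitask learning of bounded low-rank predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning of $K$ tasks whose best predictors span an unknown space of dimension $m$. The predictors come from an $\ell_1$ or trace norm ball of radius $B$, or from a more general semidefinite class, and take values in $[-1,1]$ on all instances. Treating the tasks separately gives regret $\tilde O(B\sqrt{KT})$ in $T$ rounds. We give a deterministic polynomial time algorithm with regret $\tilde O(\sqrt{mKT}+BK^{1/4}\sqrt{mT})$ for adversarial data and convex Lipschitz losses. Given superpolynomial time, the same algorithm reaches $\tilde O(\sqrt{mKT}+B\sqrt{mT})$. Under the bipartite planted clique conjecture, no polynomial time algorithm improves the term $BK^{1/4}\sqrt{mT}$ by a power of $K$. This holds for $\ell_1$ balls of large polynomial dimension, whenever $m\le\sqrt K$ and $K+mB^2\sqrt K\le T\le K^{O(1)}$.

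## 1 Introduction

A learner facing many related tasks would like to pay only once for what the tasks have in common. Counting arguments often show that this is possible, but they lead to a search over all ways of relating the tasks. The question is then how much of the saving is available to an efficient learner.

Abernethy, Bartlett and Rakhlin [2] studied $K$ tasks that share $m$ best experts, and showed that the weights of the natural algorithm are NP-hard to compute. Agarwal, Rakhlin and Bartlett [3] viewed this assumption as a rank constraint on the comparator matrix. They compared two efficient ways of exploiting it: *spectral* regularizers, which act on singular values, and *structural* regularizers, which act on entries. Related regularizers appear in [9, 17].

For tasks solved by single experts, the problem was later settled by Koolen, Adamskiy and Warmuth [19]; see also [15]. In that setting one task costs only a logarithm of the number of experts, so the saving is at most logarithmic. Much more is at stake when each task is itself expensive. Herbster, Pasteris and Tse [15] obtained polynomial savings for Hilbert norm classes. We know of no comparable result for weighted votes of experts or for trace norm classes, short of a polynomial dependence on the dimension.

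This paper treats these classes. Our algorithm is built from matrix potentials on *pairs* of examples from the same task. It obtains a polynomial saving, although less than counting suggests. We give evidence that the remaining gap is inherent.

**Summary of results:** Suppose that the comparators have rank $m$, have norm at most $B$, and predict in $[-1,1]$ on every instance. Up to logarithms, the regret bounds are as follows.

| Learner | Regret |
|---|---|
| Separate tasks | $B\sqrt{KT}$ |
| Polynomial time (Theorem 1) | $\sqrt{mKT}+BK^{1/4}\sqrt{mT}$ |
| Unrestricted time (Theorem 1) | $\sqrt{mKT}+B\sqrt{mT}$ |

One parameter interpolates between the last two rows. The algorithm needs neither $m$ nor $K$, and it always satisfies the first bound as well.

For votes with sufficiently many experts and rounds, the last row is optimal when $m\le\min\{K,B^2\}$ (Proposition 1). For polynomially bounded parameters in that range, the smaller of the first two rows has the best exponent possible in polynomial time, assuming the bipartite planted clique conjecture (Theorem 2).

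## 2 Setup

We write $[K]=\{1,\dots,K\}$ and $\langle A,C\rangle=\mathrm{Tr}(A^\top C)$. The Frobenius norm is $\|\cdot\|_F$, the semidefinite order is $\preceq$, and the identity is $\mathrm{Id}$. A *density matrix* is a positive semidefinite matrix of trace one. The notation $\tilde O$ hides logarithms of the horizon and the dimension. Running times count arithmetic operations and symmetric eigenvalue computations.

### 2.1 Problem specification

The game is given in Figure 1. The horizon $T$ is known, and the adversary may be adaptive.

> For $t=1,\dots,T$:
> 1. The adversary shows a task $k_t\in[K]$ and a symmetric $N\times N$ instance $X_t$.
> 2. The learner predicts $p_t\in[-1,1]$.
> 3. The adversary shows a convex 1-Lipschitz loss $\phi_t:[-1,1]\to\mathbb R$, and the learner pays $\phi_t(p_t)$.

*Figure 1: The multitask prediction game*

### 2.2 Comparator class

Fix $B\ge1$. A density matrix $U$ is *admissible* if
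$$|\langle U,X_t\rangle|\le1\quad\text{and}\quad\langle U,X_t^2\rangle\le B^2\qquad\text{for all }t\in[T].\tag{1}$$
The first condition concerns the instances of all tasks, as does the corresponding assumption in [15]. The second is the usual variance condition for matrix exponential weights.

A *rank $m$ comparator* is a tuple $\mathbf U=(U_1,\dots,U_K)$ of admissible matrices whose $K\times T$ prediction matrix $F_{kt}=\langle U_k,X_t\rangle$ has rank at most $m$. Every tuple with at most $m$ distinct members qualifies. The regret is
$$R_T(\mathbf U)=\sum_{t=1}^T\phi_t(p_t)-\sum_{t=1}^T\phi_t(F_{k_tt}).$$

This formulation covers the $[-1,1]$-valued members of several standard classes.

* **Votes.** Let $x_t\in[-1,1]^n$ be the advice of $n$ experts, and let $\|w\|_1\le B$. With $X_t=B\,\mathrm{diag}(x_t,-x_t)$, some diagonal density matrix predicts $\langle w,x_t\rangle$.
* **Trace norm balls.** Let $Z_t$ have operator norm at most one, and let $W$ have trace norm at most $B$. Take $X_t=B\begin{pmatrix}0&Z_t\\Z_t^\top&0\end{pmatrix}$. The singular value decomposition of $W$ gives a density matrix that predicts $\langle W,Z_t\rangle$.
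* **Decision trees.** Consider Boolean trees with at most $s$ leaves and depth at most $D$. Let $x_t$ list the indicators of all conjunctions of at most $D$ literals, and put $X_t=s\,\mathrm{diag}(x_t,-x_t,0)$. Give mass $1/s$ to each signed leaf and the remainder to the last coordinate. Then (1) holds with $B^2=s$.

## 3 Matrix potentials for multitask learning

### 3.1 Structural and spectral norms

The regularizers of [3] are the Schatten norms and the $(r,p)$ norms. The latter take the $\ell_p$ norm of the $\ell_r$ norms of the columns.

To see their limitation for votes, take an integer $B$ and compare two $K\times n$ weight matrices. In $W_0$, every row is $Be_1^\top$. In $W_1$, there are $B^2$ nonzero columns, filled with arbitrary entries $\pm1/B$. Then
$$\|W_1\|_{r,p}\le BK^{1/r}=\|W_0\|_{r,p},\qquad \|W_1\|_{S_p}\le B\sqrt K=\|W_0\|_{S_p}.$$
So any intersection of such norm balls that contains all rank one comparators also contains $K$ unrelated votes. A similar obstruction is known for the recovery of matrices that are both sparse and low rank [20].

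We use a different quantity. If the tasks use $\pm w$ and $S_k$ is the gradient sum of task $k$, the comparator gains at most $(K\sum_k\langle w,S_k\rangle^2)^{1/2}$. The sum of squares is linear in $w\otimes w$. Its diagonal terms total at most $T$ by (1). Its other terms form a single learning problem on pairs of examples, in which the unknown signs have cancelled.

### 3.2 Prediction from matrix tests

In each round the learner records a number $g_t\in[-1,1]$. A *test* is a sequence of symmetric $d\times d$ matrices $A_t$, where $A_t$ is determined by the past and by $(k_t,X_t)$. Given $J$ tests, possibly of different dimensions, define
$$\Phi_t(g)=\frac1J\sum_{\text{tests}}\frac1d\,\mathrm{Tr}\exp\Big(\sum_{s<t}g_sA_s+gA_t-\frac12\sum_{s\le t}A_s^2\Big).$$

The learner in Figure 2 follows the principle of defensive forecasting [21], with matrix potentials of the kind used in [12]. Step 3 is a standard way of handling constraints [10].

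> Set $\alpha=1/(2\sqrt T)$ and $\Psi_0=1$. In round $t$:
> 1. Compute $q_t=\dfrac{\Phi_t(1)-\Phi_t(-1)}{2\alpha\Psi_{t-1}}$. Predict the point $p_t\in[-1,1]$ nearest to $q_t$.
> 2. Choose $g_t\in[-1,1]$ such that $-g_t$ is a subgradient of $\phi_t$ at $p_t$.
> 3. If $g_t(q_t-p_t)>0$, reset $g_t$ to $0$.
> 4. Set $\Psi_t=\Psi_{t-1}(1-\alpha g_tp_t)$.

*Figure 2: The learner*

**Lemma 1.** *For all $f_1,\dots,f_T\in[-1,1]$,*
$$\sum_t\big(\phi_t(p_t)-\phi_t(f_t)\big)\le2\sqrt T+\sum_tg_tf_t.\tag{2}$$
*Moreover, every test satisfies*
$$\sum_tg_tA_t\preceq\frac12\sum_tA_t^2+\ln(2Jd)\,\mathrm{Id}.\tag{3}$$

*Proof.* For symmetric $H$ and $A$, the Golden–Thompson inequality gives
$$\frac12\sum_{\pm}\mathrm{Tr}\,e^{H\pm A-A^2/2}\le\mathrm{Tr}\big(e^H\cosh(A)e^{-A^2/2}\big)\le\mathrm{Tr}\,e^H.$$
The function $\Phi_t$ is convex, so it lies below its chord on $[-1,1]$. With $\Phi_0\equiv1$, it follows that
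$$\Phi_t(g_t)+\Psi_t\le\Phi_{t-1}(g_{t-1})+\Psi_{t-1}+\alpha\Psi_{t-1}g_t(q_t-p_t).$$
The last term is nonpositive by step 3. Hence $\Phi_T(g_T)+\Psi_T\le2$. All summands are positive, and (3) follows.

Next, $\ln(1-x)\ge-x-x^2$ for $|x|\le1/2$. Thus $\Psi_T\le2$ gives
$$-\sum_tg_tp_t\le(\ln2+1/4)/\alpha\le2\sqrt T.$$
Finally, $\phi_t(p_t)-\phi_t(f_t)\le g_t(f_t-p_t)$. Without a reset, this is convexity. With a reset, $p_t$ is an endpoint and the negative subgradient points out of the interval, so $p_t$ minimizes $\phi_t$. Summing proves (2). □

The proof also shows that an additive error of $1/T$ in each $\Phi_t(\pm1)$ affects only constants.

### 3.3 Tests on pairs of examples

Fix an integer $1\le\ell\le\min\{T,B^2\}$, and put
$$\Lambda=\ln(16T^3N^2),\qquad \mu=B^2T,\qquad h=\lfloor\log_2(T/\ell)\rfloor,\qquad \varepsilon_j=\sqrt{2^j\ell/T}.$$

For each *level* $j=0,\dots,h$, cut the rounds of each task into consecutive *blocks* of length $2^j$. The last block of a task may be shorter. The blocks of a level partition $[T]$, and we number them in order of their first rounds. A block of level $j+1$ is the union of a block $I$ of level $j$ and a possibly empty successor $I'$. When $I'$ is nonempty, we call $(I,I')$ a *pair* of level $j$.

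For a block $I$, define
$$S_I=\sum_{t\in I}g_tX_t,\qquad V_I=\sum_{t\in I}X_t^2,\qquad D_I=(\mathrm{Id}+V_I/\mu)^{-1},\qquad \tilde S_I=D_IS_ID_I.$$
The matrix $D_I$ damps the directions in which the block has very large variance. This is what lets us avoid any bound on the operator norm of $X_t$.

For an $N\times N$ matrix $Y$, let $\overline Y$ be its average over $\ell$ tensor factors:
$$\overline Y=\frac1\ell\sum_{i=1}^\ell\mathrm{Id}^{\otimes(i-1)}\otimes Y\otimes\mathrm{Id}^{\otimes(\ell-i)}.$$
For symmetric $Y$ and a density matrix $U$, expanding the square gives
$$\langle U^{\otimes\ell},\overline Y\rangle=\langle U,Y\rangle,\qquad \langle U^{\otimes\ell},\overline Y^{\,2}\rangle=\tfrac1\ell\langle U,Y^2\rangle+\big(1-\tfrac1\ell\big)\langle U,Y\rangle^2.\tag{4}$$

At each level $j$ we use the following tests. A test is zero in rounds where no value is specified.

**(a)** For each block $I$, take $A_t=\sqrt{2\Lambda/(B^22^j)}\,X_t$ for $t\in I$.

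**(b)** Let $\mathcal C$ consist of either one block or all blocks of the level. If $t$ lies in a block of $\mathcal C$ with number $b$, take
$$A_t=\sqrt{2\Lambda/\mu}\,\big(e_0e_b^\top+e_be_0^\top\big)\otimes X_t,$$
where $e_0,\dots,e_T$ is the standard basis of $\mathbb R^{T+1}$.

**(c)** If $j<h$, there is one test shared by all pairs $(I,I')$. For $t\in I'$, take
$$A_t=\lambda_j\,\overline{\tilde S_I}\otimes\overline{X_t},\qquad\lambda_j=\frac{\varepsilon_j\ell}{20B^22^j}.$$
This is a valid test because $I$ ends before $I'$ begins.

We reserve $T$ block numbers at each level, so that the list of tests is fixed in advance. Then $J\le(h+1)(2T+2)\le4T^2$. Consequently $\ln(2Jd)\le\Lambda$ for tests (a) and (b), and $\ln(2Jd)\le\ell\Lambda$ for test (c).

## 4 Regret analysis

The following is our main result.

**Theorem 1.** *Let $K\le T$, and let $1\le\ell\le\min\{K,B^2\}$ be an integer. The learner of Figure 2 with tests (a)–(c) is deterministic and runs in time polynomial in $T$ and $N^\ell$. For every sequence, every $m$, and every rank $m$ comparator $\mathbf U$ satisfying (1),*
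$$R_T(\mathbf U)\le2\sqrt T+\min\left\{5B\sqrt{\Lambda KT},\ \sqrt{3mT\Big(K+700\Lambda B^2\sqrt{K/\ell}\Big)}\right\}.$$

The analysis is organized around the quantity
$$Q_j(U)=\sum_{I\text{ of level }j}\langle U,S_I\rangle^2,$$
which involves just one predictor. We first show that it controls all low rank comparators. The argument is the optimal design argument of Kiefer and Wolfowitz [18].

**Lemma 2.** *Let $\mathcal C$ be a set of blocks of level $j$. Assign a matrix $U_I$ to each $I\in\mathcal C$, so that the vectors $f_I=(\langle U_I,X_t\rangle)_{t\in[T]}$ span a space of dimension at most $m$. Then*
$$\sum_{I\in\mathcal C}\langle U_I,S_I\rangle\le\sqrt{m\,|\mathcal C|\max_{I\in\mathcal C}Q_j(U_I)}.$$

*Proof.* We may assume that the span is nonzero. Choose a distribution $\pi$ on $\mathcal C$ that maximizes the determinant of $G=\sum_E\pi_Ef_Ef_E^\top$ on this span. Differentiating $\ln\det G$ towards the point mass at $I$ gives $f_I^\top G^{-1}f_I\le m$. Hence $\langle f_I,v\rangle^2\le m\,v^\top Gv$ for all $v\in\mathbb R^T$.

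Take $v_t=g_t$ for $t\in I$, and $v_t=0$ otherwise. This gives
$$\langle U_I,S_I\rangle^2\le m\sum_{E\in\mathcal C}\pi_E\langle U_E,S_I\rangle^2.$$
Sum over $I$ and apply Cauchy–Schwarz. □

**Lemma 3.** *For every admissible $U$ and every $j\le h$,*
$$Q_j(U)\le T+700\Lambda B^2\sqrt{2^jT/\ell}.$$

*Proof.* Put $L=\Lambda B^2T/\ell$, so that $L\ge T$ and $\Lambda B^22^j=\varepsilon_j^2L$. We prove $Q_j\le T+700\varepsilon_jL$ by induction. By (1), $Q_0\le T$.

Let $j<h$, so that $\varepsilon_j^2\le1/2$. Write $\sigma_I=\langle U,S_I\rangle$ and $\tilde\sigma_I=\langle U,\tilde S_I\rangle$. Summing over the pairs of level $j$,
$$Q_{j+1}-Q_j=2\sum_{(I,I')}\tilde\sigma_I\sigma_{I'}+2\sum_{(I,I')}(\sigma_I-\tilde\sigma_I)\sigma_{I'}.\tag{5}$$
Lemma 4, proved below from tests (b) alone, gives
$$\frac1\ell\sum_I\langle U,\tilde S_I^2\rangle\le4L,\qquad\sum_I(\sigma_I-\tilde\sigma_I)^2\le9\varepsilon_j^2L.\tag{6}$$
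By Cauchy–Schwarz, the second term of (5) is at most
$$6\varepsilon_j\sqrt{LQ_j}\le\varepsilon_j(90L+Q_j/10).$$

For the first term, (6) implies $\sum_I\tilde\sigma_I^2\le2Q_j+9L$. Using (4), (1) and $\ell\le B^2$, we get
$$\sum_I\Big\langle U^{\otimes\ell},\overline{\tilde S_I}^{\,2}\Big\rangle\le13L+2Q_j,\qquad\big\langle U^{\otimes\ell},\overline{X_t}^{\,2}\big\rangle\le\frac{2B^2}\ell.$$
Now take the inner product of (3), for test (c), with the density matrix $U^{\otimes2\ell}$. Each $I'$ has at most $2^j$ rounds, so
$$2\sum_{(I,I')}\tilde\sigma_I\sigma_{I'}\le\lambda_j2^j\frac{2B^2}\ell(13L+2Q_j)+\frac{2\ell\Lambda}{\lambda_j}=\frac{\varepsilon_j}{10}(13L+2Q_j)+40\varepsilon_jL.$$

Altogether, $Q_{j+1}\le Q_j+\varepsilon_j(132L+0.3Q_j)$. The induction hypothesis gives $Q_j\le496L$. Therefore
$$Q_{j+1}\le T+981\varepsilon_jL\le T+700\varepsilon_{j+1}L,$$
since $\varepsilon_{j+1}=\sqrt2\,\varepsilon_j$. □

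**Proof of Theorem 1.** Choose $j$ with $T/(2K)<2^j\le T/K$. Since $\ell\le K\le T$, we have $0\le j\le h$. This level has at most $K+T/2^j\le3K$ blocks. Let $U_I$ be the comparator of the task to which $I$ belongs. By (2),
$$R_T(\mathbf U)\le2\sqrt T+\sum_I\langle U_I,S_I\rangle.$$

Test (a), together with (3) and (1), gives $\langle U_I,S_I\rangle\le B\sqrt{2\Lambda2^j}$. The sum is therefore at most $5B\sqrt{\Lambda KT}$. By Lemmas 2 and 3, it is also at most
$$\sqrt{3mK\Big(T+700\Lambda B^2T/\sqrt{K\ell}\Big)},$$
which is the second bound.

Finally, there are at most $4T^2$ tests, each of dimension at most $\max\{(T+1)N,N^{2\ell}\}$. This gives the running time. □

**Lemma 4.** *For every admissible $U$, the blocks of level $j$ satisfy*
$$\sum_I\langle U,\tilde S_I^2\rangle\le4\Lambda B^2T,\qquad\sum_I\langle U,S_I-\tilde S_I\rangle^2\le9\Lambda B^22^j.$$

*Proof.* Let $\mathcal C$ be a family from test (b). Put $V_{\mathcal C}=\sum_{I\in\mathcal C}V_I$ and $\gamma=\sqrt{2\Lambda/\mu}$. Note that $(e_0e_b^\top+e_be_0^\top)^2=e_0e_0^\top+e_be_b^\top$. Evaluating (3) on a vector with components $z_0$ and $(z_I)_{I\in\mathcal C}$ therefore gives
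$$2\gamma\sum_{I\in\mathcal C}z_I^\top S_Iz_0\le\Lambda z_0^\top(\mathrm{Id}+V_{\mathcal C}/\mu)z_0+\Lambda\sum_{I\in\mathcal C}z_I^\top D_I^{-1}z_I.$$
The choice $z_I=(\gamma/\Lambda)D_IS_Iz_0$ yields
$$\sum_{I\in\mathcal C}S_ID_IS_I\preceq\frac\Lambda2\,(\mu\,\mathrm{Id}+V_{\mathcal C}).\tag{7}$$

Let $Z=U^{1/2}$, and define
$$a_I=\|D_I^{-1/2}(\mathrm{Id}-D_I)Z\|_F,\qquad u_I=\|D_I^{1/2}S_IZ\|_F,\qquad v_I=\|D_I^{1/2}S_ID_IZ\|_F.$$
We bound these in turn.

The scalar inequality $x^2/(1+x)\le x$ for $x\ge0$ gives $D_I^{-1}(\mathrm{Id}-D_I)^2\preceq V_I/\mu$. By (1), $a_I^2\le|I|/T$. In particular, $a_I^2\le2^j/T$ and $\sum_Ia_I^2\le1$.

Inequality (7) for the whole level gives $\sum_Iu_I^2\le\Lambda\mu$.

Inequality (7) for one block shows that $D_I^{1/2}S_ID_I^{1/2}$ has operator norm at most $\sqrt{\Lambda\mu}$. Writing $D_IZ=Z-(\mathrm{Id}-D_I)Z$, we obtain $v_I\le u_I+\sqrt{\Lambda\mu}\,a_I$. The triangle inequality then gives
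$$\sum_Iv_I^2\le4\Lambda\mu,\qquad\sum_I(u_I+v_I)^2\le9\Lambda\mu.$$

Since $D_I\preceq\mathrm{Id}$, we have $\langle U,\tilde S_I^2\rangle=\|D_IS_ID_IZ\|_F^2\le v_I^2$. This proves the first claim. For the second,
$$\langle U,S_I-\tilde S_I\rangle=\big\langle(\mathrm{Id}-D_I)Z,\ S_IZ+S_ID_IZ\big\rangle.$$
By Cauchy–Schwarz, this has absolute value at most $a_I(u_I+v_I)$. The squares sum to at most $(2^j/T)\cdot9\Lambda\mu=9\Lambda B^22^j$. □

### 4.1 Setting of parameters and extensions

With $\ell=1$, the algorithm runs in polynomial time and
$$R_T=O\big(\sqrt{mKT}+BK^{1/4}\sqrt{m\Lambda T}\big).$$
Once $K\ge\Lambda^2B^4$, this is $O(\sqrt{mKT})$, with no dependence on $B$ or $N$. At the other end, $\ell=\min\{K,\lfloor B^2\rfloor\}$ gives $B^2\sqrt{K/\ell}\le K+B^2$, and so
$$R_T=O\big(\sqrt{m\Lambda T(K+B^2)}\big).$$

The same learner has two further guarantees.

*Hidden changes of task.* Suppose that the rounds of each task are cut into consecutive segments unknown to the learner, with $P\ge\ell$ segments in total. Each segment has an admissible comparator, and their prediction vectors have rank at most $m$. Then the regret is at most
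$$2\sqrt T+(1+\log_2T)\sqrt{2mT\big(P+700\Lambda B^2\sqrt{P/\ell}\big)}.$$
To see this, choose $j$ with $T/(2P)<2^j\le T/P$. Each segment is a union of complete blocks of level $j$ and at most two blocks of each lower level. At most $2P$ blocks are used at any level. Apply Lemmas 2 and 3 at each level and sum.

*Hinge loss with unbounded comparators.* Let $\ell=1$ and $\phi_t(p)=\max\{0,1-y_tp\}$ with $y_t=\pm1$, and take $g_t=y_t$ in step 2. The first condition in (1) can then be dropped. With $\rho^2=\max_kT^{-1}\sum_tF_{kt}^2$, the regret is at most
$$2\sqrt T+\sqrt{3mT\big(\rho^2K+700\Lambda B^2\sqrt K\big)}.$$
Indeed, (2) now holds for all real $f_t$, because a reset occurs only when the learner's loss is zero. The induction in Lemma 3 starts from $Q_0\le\rho^2T\le B^2T\le L$. For $\ell=1$, its other steps use only the second condition in (1).

### 4.2 Lower bounds

Both lower bounds hold for votes with advice in $\{\pm1\}^n$, on sequences fixed in advance. They use the loss $1-y_tp$ with $y_t=\pm1$, and we call $y_tp$ the *gain*. Unused rounds repeat an earlier instance with zero loss. The first bound is a standard random-sign argument.

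**Proposition 1.** *Let $n\ge B^2$, $m\le\min\{K,B^2\}$ and $T\ge m(K+B^2)$. For every learner, there are a sequence and a rank $m$ comparator with expected regret at least $\frac14\sqrt{mT(K+B^2)}$.*

*Proof.* Let $d$ be the largest power of two not exceeding $B^2$. Use the rows of a $d\times d$ Hadamard matrix $H$ as the advice of the first $d$ experts. Every $f\in[-1,1]^d$ equals $Hw$ for some $w$ with $\|w\|_2\le1$, and hence with $\|w\|_1\le B$.

Let $E$ be the larger of the sets $[K]\times[\min\{m,d\}]$ and $[m]\times[d]$ of task–instance pairs. Then $m(K+B^2)/4\le|E|\le T$. Every assignment of signs to $E$, extended by zero, is a rank $m$ comparator.

Present each pair $\lfloor T/|E|\rfloor$ times with independent uniform labels. The learner's expected gain is zero. By Khintchine's inequality, the best assignment has expected gain at least $|E|\sqrt{\lfloor T/|E|\rfloor/2}\ge\frac12\sqrt{|E|T}$. □

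The computational bound uses the following form of the bipartite planted clique conjecture of Brennan and Bresler [8, Conjecture 2.3]. Here $K$ tends to infinity through powers of two, and the other parameters are efficiently computable positive integer functions of $K$.

**Conjecture.** *Fix $\delta>0$. Let $K\le n\le K^{O(1)}$, $a\le K^{1/2-\delta}$ and $s\le n^{1/2-\delta}$. Under the null distribution, $G$ is uniform on $\{\pm1\}^{K\times n}$. Under the planted distribution, a uniformly chosen $a\times s$ submatrix of such a matrix is set to $+1$. No randomized polynomial time algorithm distinguishes these distributions with both error probabilities tending to zero.*

**Theorem 2.** *Assume the conjecture, and fix $\epsilon>0$. Let $m\le\sqrt K$, $K+mB^2\sqrt K\le T\le K^{O(1)}$ and $n=(mT^2)^4$. No randomized polynomial time learner for votes of $n$ experts guarantees, for all large $K$, expected regret at most*
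$$K^{-\epsilon}\,BK^{1/4}\sqrt{mT}$$
*against rank $m$ comparators. This remains true for those with at most $2m+1$ distinct votes.*

*Proof.* We may assume $\epsilon<1/4$, and we take $K$ large throughout. Put $a=\lfloor K^{1/2-\epsilon}\rfloor$ and $s=mT^2=n^{1/4}$. Choose powers of two $r$ and $\tau$ with
$$\frac K{8ma}<r\le\frac K{4ma},\qquad\frac T{2K}<\tau\le\frac TK.$$
Let $\theta=(r\tau)^{-1/2}$. Then
$$B^2K^\epsilon/16\le\theta^{-2}\le T.\tag{8}$$

*The reduction.* Split the columns of $G$ into $m$ equal *parts*. Apply an independent uniform row permutation within each part. Identify rows with tasks, and split them into *groups* of size $r$. Each task will receive $\tau$ rounds.

For each group and each column $j$, index the rows of the group by $[r]$. Draw fresh independent standard Gaussians $\xi_{i,u}$ for $i\in[r]$ and $u\in[\tau]$. Set
$$\zeta_{i,1}=G_{ij}|\xi_{i,1}|,\qquad\zeta_{i,u}=\xi_{i,u}\quad(u>1).$$
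Let $H$ and $H'$ be Hadamard matrices of orders $r$ and $\tau$, where the first column of $H'$ is all ones. The matrix $O=\theta H\otimes H'$ is orthogonal. If round $t$ is visit $u$ of task $k$ in the group, set $z_{tj}=\mathrm{sign}\,(O\zeta)_{k,u}$.

Draw independent uniform labels $y_t$, and present the advice $x_t=y_tz_t$. Run the learner $T^2$ times on this sequence with independent randomness, and let $Y$ be the average of its total gains. Answer "planted" if $Y\ge\Gamma/2$, where
$$\Gamma=K\tau B\theta/48\ \ge\ B\sqrt{maT}/34.$$
Note that $\Gamma/\sqrt T\to\infty$, and that the supposed regret bound is $o(\Gamma)$.

*The null case.* Each vector $\zeta$ is standard Gaussian, so all $z_{tj}$ are independent uniform signs. The labels are then independent of the advice. The gain of each run is a martingale with increments bounded by one, so $\mathbb EY^2\le T$. The error probability is at most $4T/\Gamma^2\to0$.

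*The planted case.* After the permutations, the planted row sets of the $m$ parts are independent uniform $a$-subsets of $[K]$. The following events have probability $1-o(1)$.

1. Each part has at least $T^2/2$ planted columns. Each count is hypergeometric with mean $T^2$, so Chebyshev's inequality and a union bound apply.
2. No group has more than $\log_2K$ planted rows of one part. The failure probability is at most $mK(ar/K)^{\log_2K}\le K^{-1/2}$.
3. At least $ma/3$ groups are *simple*, meaning that they contain exactly one of the $ma$ planted row–part pairs. To see this, reveal these pairs one at a time. Each lands in an already occupied group with conditional probability at most $mar/(K-a)\le0.3$. With probability $1-o(1)$ there are at most $ma/3$ such collisions, which leaves at least $ma-2ma/3$ simple groups.

Condition on planted sets and permutations that satisfy these events. The columns of $z$ are then independent.

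Consider a round $t$ of task $k$, whose group contains $\nu$ planted rows of part $c$. For each planted column $j$ of that part, $z_{tj}$ is distributed as the sign of
$$\theta\sum_{i\text{ planted}}H_{ki}|\xi_i|+\sqrt{1-\nu\theta^2}\,\xi,$$
with independent standard Gaussians $\xi_i$ and $\xi$. Call the mean of this sign $\beta_{tc}$. By (8) and event 2, $\nu\theta^2\le1/2$. Bounding the density of $\xi$ gives
$$|\beta_{tc}|\le\frac2\pi\,\frac{\nu\theta}{\sqrt{1-\nu\theta^2}}\le\nu\theta.$$
If $\nu=1$ and the planted row is $i$, the formula for the correlation of Gaussian signs gives $\beta_{tc}=H_{ki}\frac2\pi\arcsin\theta$.

Let $w^c$ spread total weight $B$ equally over the planted columns of part $c$. By Hoeffding's inequality, event 1 and (8),
$$|\langle w^c,z_t\rangle-B\beta_{tc}|\le B\theta/10\qquad\text{for all }t,c,$$
except with probability $2mTe^{-T/400}$. On this event, (8) gives $|\langle w^c,x_t\rangle|\le B\theta(1+\log_2K)\le1$. So the votes $\pm w^c$ are admissible.

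In a simple group with planted pair $(i,c)$, assign the vote $H_{ki}w^c$ to task $k$. Assign zero to all other tasks. This comparator has rank at most $m$ and at most $2m+1$ distinct votes. Simple groups contain at least $mar/3\ge K/24$ tasks. In each of their rounds, the comparator gains at least $(2/\pi-1/10)B\theta\ge B\theta/2$. Its total gain is thus at least $\Gamma$.

For such a sequence, the regret guarantee gives $\mathbb EY\ge(1-o(1))\Gamma$, while $Y$ has variance at most one. The error probability again tends to zero.

Finally, the variables whose signs we take have bounded densities, both under the null distribution and on event 2. Polynomial precision therefore reproduces all signs with probability $1-o(1)$. The reduction runs in polynomial time, contradicting the conjecture. □

Suppose now that $m$, $B$ and $T$ grow as fixed powers of $K$, with $m\le\min\{K,B^2\}$ and $T\ge m(K+B^2\sqrt K)$. Combine Theorem 1, Proposition 1 and Theorem 2, using the last with rank $\min\{m,\lfloor\sqrt K\rfloor\}$. Under the conjecture, the best polynomial time regret for votes of polynomially many experts is
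$$\sqrt{T\,\min\big\{KB^2,\ m(K+B^2\sqrt K)\big\}},$$
up to a factor $K^{\epsilon}$ for every $\epsilon>0$.

### 4.3 Comparison with existing results

The closest algorithm is that of Herbster, Pasteris and Tse [15]. For binary-valued comparators in a Hilbert space, it pays for the squared norm of each distinct predictor only once, up to a logarithm. Applied to a vote, that cost is $\|w\|_2^2\max_t\|x_t\|_2^2$, which can grow linearly with the number of experts. Theorem 1 is logarithmic in this number and needs only low rank. Theorem 2 shows, under the conjecture, that paying only once is impossible in polynomial time for bounded votes, even when there are just three distinct ones.

The group norm and Schatten norm bounds of [3, 9, 17] measure relatedness through the norms discussed in Section 3.1. In the batch setting, Bairaktari et al. [5] efficiently learn halfspaces on shared features. Their cost per task is free of the dimension but remains polynomial in the inverse margin. For bounded comparators, our cost per task is free of both once there are enough tasks.

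Assos, Brahmbhatt and Hazan [4] prove a conditional gap for tracking a few points under exp-concave losses, and leave the efficient rate open. We turn a learner into a detector as they do. Our gap concerns linear losses and is matched by an algorithm.

Several ingredients come from the study of random instances. The threshold $B^2\sqrt K$ is the analogue of the detection threshold for sparse principal components [7, 16]. Spreading planted bits by a rotation follows [8]. Squaring to remove unknown signs, and treating heavy parts separately, are familiar from the refutation of constraint systems [1, 6]. Tensor copies are used in [13], and a similar trade-off with time is known for sparse principal components [11]. Those results concern offline data with random signs or noise. Theorem 1 holds for every sequence and for every class satisfying (1).

## 5 Conclusion

For bounded low rank comparators, an efficient learner can replace the factor $\sqrt K$ on the single-task regret by $\sqrt m\,K^{1/4}$, at an additive cost of order $\sqrt{mKT}$. Unrestricted computation removes the factor $K^{1/4}$. Under the bipartite planted clique conjecture, and in the range of Theorem 2, polynomial time cannot reduce its exponent. We have not proved lower bounds for the intermediate running times of Theorem 1. It also remains open how much can be saved efficiently for comparators whose predictions are large on average.

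## References

[1] J. Abascal, V. Guruswami, and P. Kothari. Strongly refuting all semi-random Boolean CSPs. In *SODA*, 2021.

[2] J. Abernethy, P. Bartlett, and A. Rakhlin. Multitask learning with expert advice. In *COLT*, 2007.

[3] A. Agarwal, A. Rakhlin, and P. Bartlett. Matrix regularization techniques for online multitask learning. Technical Report UCB/EECS-2008-138, UC Berkeley, 2008.

[4] A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. arXiv:2610.20416, 2026.

[5] K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. In *COLT*, 2023.

[6] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

[7] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

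[8] M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020. arXiv:2005.08099.

[9] G. Cavallanti, N. Cesa-Bianchi, and C. Gentile. Linear algorithms for online multitask classification. In *COLT*, 2008.

[10] A. Cutkosky. Parameter-free, dynamic, and strongly-adaptive online learning. In *ICML*, 2020.

[11] Y. Ding, D. Kunisky, A. Wein, and A. Bandeira. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 2024.

[12] D. Foster, A. Rakhlin, and K. Sridharan. Online learning: sufficient statistics and the Burkholder method. In *COLT*, 2018.

[13] M. Hastings. Classical and quantum algorithms for tensor principal component analysis. *Quantum*, 2020.

[14] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[15] M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020.

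[16] I. Johnstone and A. Lu. On consistency and sparsity for principal components analysis in high dimensions. *Journal of the American Statistical Association*, 2009.

[17] S. Kakade, S. Shalev-Shwartz, and A. Tewari. Regularization techniques for learning with matrices. *Journal of Machine Learning Research*, 2012.

[18] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

[19] W. Koolen, D. Adamskiy, and M. Warmuth. Putting Bayes to sleep. In *NIPS*, 2012.

[20] S. Oymak, A. Jalali, M. Fazel, Y. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Transactions on Information Theory*, 2015.

[21] V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.
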